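# Removing the Discrepancy from Auxiliary CVaR Bounds: Exact Sampling and Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the CVaR of an expensive model is bounded through a cheap auxiliary model, the discrepancy between the two leaves an error that auxiliary samples cannot reduce. We determine how many evaluations of the expensive model are needed to remove it. Given any auxiliary Markov chain and a pointwise bound on the discrepancy of the transition densities, we sample the true terminal state exactly, using at most $3\Lambda$ density evaluations on average. The explicit quantity $\Lambda$ accounts for both the size of the discrepancy and how quickly the auxiliary chain forgets it. For integer cumulative costs of a regenerating auxiliary chain, with horizon $T$ and per-step discrepancy $\epsilon$, it is $O(\epsilon\sqrt T+\epsilon^2T)$. Under a regularity condition on the rate of forgetting, the minimax number of evaluations for estimating $\mathrm{CVaR}_\alpha$ to small error $\eta$ with confidence $1-\delta$ is
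$$\Theta\!\left(\min\Big\{\frac{\Lambda}{\alpha},\frac{\Lambda^2}{\alpha^2}\Big\}\frac{\ln(1/\delta)}{\eta^2}\right).$$
A per-step bound on the CDF discrepancy, or even on total variation, gives no worst-case saving over long horizons.

## 1 Introduction

Conditional Value-at-Risk (CVaR) is the mean cost over the worst $\alpha$-fraction of outcomes (Rockafellar and Uryasev 2000). Independent samples give reliable confidence bounds for it (Brown 2007; Thomas and Learned-Miller 2019). In planning, however, each sample is a rollout that evaluates an expensive model at every step. This motivates the use of simplified models (Lev-Yehudi, Barenboim, and Indelman 2024).

Pariente and Indelman (2025) bound the CVaR of $X$ through an auxiliary variable $Y$, given a bound on the discrepancy of their CDFs or densities. Their subsequent work applies these bounds to policy evaluation (Pariente and Indelman 2026). The bounds do not converge as the sample grows, and the upper bound becomes trivial once the discrepancy reaches $\alpha$. This leaves open how much computation an auxiliary model can save when an accurate answer is required.

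In this paper we answer that question for Markov models, counting evaluations of the true transition density. There are three contributions.

1. **Exact sampling.** A density discrepancy can be removed completely by evaluating the true model at a sparse set of random times (Theorem 4.1). The state space and the auxiliary chain are arbitrary. For cumulative costs under a regeneration condition, the long-run fraction of steps evaluated is quadratic in the discrepancy (Corollary 7.1).
2. **Optimal CVaR estimation.** In the resulting concentration inequalities, the discrepancy multiplies the sampling error instead of being added to it (Theorem 5.1). A matching lower bound gives the minimax cost, with no logarithmic gap (Theorem 6.1).
3. **A separation between discrepancy types.** A per-step CDF or total variation bound can require as many evaluations as plain Monte Carlo. This happens even at parameters where a pointwise density bound of the same size reduces the dependence on the horizon from $T$ to $\ln T$ (Theorem 6.2).

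The closest general method known to us applies the acceptance-complement technique (Kronmal and Peterson 1981) at each step. It uses order $\epsilon T$ evaluations and is the first step of our proof. Our backward recursion borrows from regenerative and lazy perfect samplers (Murdoch and Green 1998; Comets, Fernández, and Ferrari 2002; Anand and Jerrum 2022). Here the chain need not forget its initial state, and the true kernel is unknown.

Perturbation expansions at random times, with signed weights, appear in Bally and Kohatsu-Higa (2015). Exact samplers for diffusions were developed by Beskos and Roberts (2005), Blanchet and Zhang (2020), and Blanchet, Jin, and Liu (2026). Thoppe, Prashanth, and Bhat (2023) study the sample complexity of Markov risk estimation without an auxiliary model.

The main construction is proved in the text, and the remaining proofs are in the supplemental material.

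## 2 Preliminaries

For a random variable $X\in[0,1]$ with CDF $F_X$, and $\alpha\in(0,1]$,
$$\mathrm{CVaR}_\alpha(X)=\frac1\alpha\int_{1-\alpha}^1F_X^{-1}(v)\,dv=\frac1\alpha\int_0^1\min\{1-F_X(z),\alpha\}\,dz.\tag{1}$$

**Theorem 2.1 (Pariente and Indelman 2025).** *Let $X,Y\in[0,1]$ satisfy $\sup_z|F_X(z)-F_Y(z)|\le\epsilon'$. If $\epsilon'<\alpha$, then*
$$\mathrm{CVaR}_\alpha(X)\le\frac{\epsilon'}\alpha+\Big(1-\frac{\epsilon'}\alpha\Big)\mathrm{CVaR}_{\alpha-\epsilon'}(Y).$$
*If $\alpha+\epsilon'\le1$, then*
$$\mathrm{CVaR}_\alpha(X)\ge\Big(1+\frac{\epsilon'}\alpha\Big)\mathrm{CVaR}_{\alpha+\epsilon'}(Y)-\frac{\epsilon'}\alpha\mathrm{CVaR}_{\epsilon'}(Y).$$

**Theorem 2.2 (Massart 1990).** *The empirical CDF of $n$ i.i.d. samples is uniformly within $\sqrt{\ln(2/\delta)/(2n)}$ of the true CDF with probability at least $1-\delta$.*

For a signed measure $\Delta$ of total mass zero, let $\|\Delta\|$ be the common mass of its positive and negative parts $\Delta^+$ and $\Delta^-$. Thus $\|\mu-\nu\|$ is the total variation distance. If $r$ is a nonnegative kernel whose rows all have mass $f$, then $\|\Delta r\|\le f\|\Delta\|$. State spaces are standard Borel, so positive and negative parts of kernels are measurable.

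## 3 Problem Formulation

Let $(X_t)_{t=0}^T$ be the true Markov chain and $(Y_t)_{t=0}^T$ the auxiliary chain. They have the same known initial law $\mu_0$. Their kernels from time $t-1$ to time $t$ are $P_t$ and $Q_t$, with densities $p_t(x,y)$ and $q_t(x,y)$ relative to a known reference measure. The state space may depend on $t$. Write $\mu_t$ for the law of $X_t$ and $Q_{s,t}=Q_{s+1}\cdots Q_t$, with $Q_{t,t}$ the identity. Define $P_{s,t}$ likewise.

The goal is to bound $\mathrm{CVaR}_\alpha(X)$, where $X=\varphi(X_T)$ for a known cost $\varphi$ with values in $[0,1]$. Put $Y=\varphi(Y_T)$. Cumulative costs are covered by including the running total in the state.

The auxiliary model is known, together with an *envelope* $h$ such that
$$|p_t(x,y)-q_t(x,y)|\le h_t(x,y),\qquad\int h_t(x,y)\,dy\le\epsilon\le\tfrac12.\tag{2}$$
Any $P$ satisfying (2) is *admissible*. In particular, $Q$ is admissible.

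A *call* returns $p_t(x,y)$ at one chosen triple $(t,x,y)$. A *row call* returns the whole function $p_t(x,\cdot)$. Our samplers use calls, and our lower bounds hold even for row calls. Computation with known objects is not counted.

A *profile* is a known sequence $\gamma_1,\dots,\gamma_T$ such that, for all $x$ and all $s+m\le T$,
$$\int h_{s+1}(x,y)\,\big\|Q_{s+1,s+m}(y,\cdot)-Q_{s,s+m}(x,\cdot)\big\|\,dy\le\gamma_m.\tag{3}$$
It bounds the effect of one discrepant step $m$ steps later, and it involves only $Q$ and $h$. The choice $\gamma_m=\epsilon$ is always valid.

Let $\Gamma_n=\gamma_1+\dots+\gamma_n$. The standard perturbation identity
$$\mu_T-\mu_0Q_{0,T}=\sum_{s<T}\mu_s(P_{s+1}-Q_{s+1})Q_{s+1,T}$$
gives $\sup|F_X-F_Y|\le\Gamma_T$. So Theorem 2.1 applies with $\epsilon'=\Gamma_T$ and no calls.

Let $L$ be the first $n\le T$ with $\Gamma_n>1/12$, or $L=T+1$ if there is none. Define
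$$\Lambda=\begin{cases}12\,\Gamma_T,&L=T+1,\\ T/L,&L\le T.\end{cases}$$
For example, let $\gamma_m=\epsilon m^{-\beta}$ with $0\le\beta<1$. Then $\Gamma_n\asymp\epsilon n^{1-\beta}$, so
$$\Lambda\asymp\epsilon T^{1-\beta}+\epsilon^{1/(1-\beta)}T,\tag{4}$$
with constants depending only on $\beta$.

## 4 Exact Sampling via an Auxiliary Model

In this section we turn the error bound (3) into a bound on the cost of exact simulation.

**Theorem 4.1.** *For every auxiliary model, envelope and profile, there is an algorithm that, for every admissible $P$, outputs a sample with exactly the law of $X_T$. Its expected number of calls is at most $3\Lambda$. If $\Gamma_T\le1/12$, it is at most $12\Gamma_T$.*

*Proof.* We reduce each discrepant step to a choice between two known alternatives. Working backward from a target time, we retain the part of the future law that the alternatives share, which needs no call. The key estimate is that the retained kernels inherit the forgetting of $Q$.

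**Step 1: one transition.** Fix a step $s+1$ and a state $x$, and suppress both in the notation. Put
$$l=(q-h)^+,\qquad w=q+h-l,\qquad Z=\int l,\qquad W=\int w.$$
Then $0\le w\le2h$, $W\le1$ and $Z\ge1/2$. Let $\nu$ be the probability measure with density $l/Z$. Set $\theta=(p-l)/w\in[0,1]$, with $\theta=0$ where $w=0$. Only $\theta$ depends on $P$, and one call evaluates it at one point. Since $\int\theta w=1-Z$,
$$P_{s+1}(x,\cdot)=\nu+\int\theta(y)w(y)(\delta_y-\nu)\,dy.\tag{5}$$
Hence one true transition needs at most one call. With probability $W$, propose $y\sim w/W$ and accept it with probability $\theta(y)$. If nothing is accepted, draw from $\nu$.

We claim that
$$\int w(y)\,\|(\delta_y-\nu)Q_{s+1,s+m}\|\,dy\le4\gamma_m.\tag{6}$$
Let $\bar q=Q_{s+1}(x,\cdot)$. Then
$$Z(\nu-\bar q)=-\int(q-l)(y)(\delta_y-\bar q)\,dy,\qquad 0\le q-l\le h.$$
By (3), $\|(\nu-\bar q)Q_{s+1,s+m}\|\le2\gamma_m$. The triangle inequality through $\bar q$ bounds the left side of (6) by $2\gamma_m+2W\gamma_m\le4\gamma_m$.

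**Step 2: the law of the gaps between calls.** For $1\le m<L$ define
$$f_m=4\gamma_m+4\sum_{j=1}^{m-1}f_j\gamma_{m-j}.\tag{7}$$
For $n<L$, summing (7) gives $\sum_{m\le n}f_m\le4\Gamma_n\big(1+\sum_{m\le n}f_m\big)$. Since $4\Gamma_n\le1/3$,
$$\sum_{m\le n}f_m\le6\Gamma_n\le\tfrac12.\tag{8}$$
Set $f_L=1-\sum_{m<L}f_m\ge1/2$. Then $f$ is a probability law on $\{1,\dots,L\}$. Write $S_m=1-\sum_{j\le m}f_j$.

**Step 3: the retained kernels.** Fix a target time $t\le T$. For $0\le m\le\min(t,L)$ we construct nonnegative kernels $k_m$ from time $t-m$ to time $t$. We take $k_0$ to be the identity and require the following for $m\ge1$.

- (a) The kernel $k_m$ does not depend on $P$, and its rows have mass $S_m$.
- (b) For every admissible $P$, the kernel $r^P_m=P_{t-m+1}k_{m-1}-k_m$ is nonnegative. Its rows therefore have mass $f_m$.
- (c) If $f_m>0$, then $r_m^P(x,\cdot)/f_m$ can be sampled with at most one call.

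By induction on $m$, the definition of $r_m^P$ gives
$$P_{t-m,t}=k_m+\sum_{j=1}^mP_{t-m,t-j}\,r_j^P.\tag{9}$$

Suppose the kernels have been constructed up to index $m-1$. If $m=L$, set $k_L=0$. Then (a) and (b) are immediate. For (c), take one true transition by Step 1 and then apply $k_{L-1}/S_{L-1}$.

Now let $m<L$ and $s=t-m$. Fix $x$, and take $\nu,w,\theta$ from Step 1. Define
$$\Delta_y=(\delta_y-\nu)k_{m-1},\qquad e(x)=\int w(y)\|\Delta_y\|\,dy.$$
By (a), each $\Delta_y$ has total mass zero. Because $Q$ is admissible, (9) at index $m-1$ yields
$$k_{m-1}=Q_{s+1,s+m}-\sum_{j=1}^{m-1}Q_{s+1,s+m-j}\,r_j^Q.$$
Each $r_j^Q$ is nonnegative with row mass $f_j$. So (6) and (7) give the key estimate
$$e(x)\le4\gamma_m+4\sum_{j=1}^{m-1}f_j\gamma_{m-j}=f_m.\tag{10}$$

Put
$$\tilde k(x,\cdot)=\nu k_{m-1}-\int w(y)\Delta_y^-\,dy.$$
This measure is nonnegative, since $\Delta_y^-\le\nu k_{m-1}$ and $W\le1$. Its mass is $S_{m-1}-e(x)$, which is at least $S_m>0$ by (10). Define
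$$k_m(x,\cdot)=\frac{S_m}{S_{m-1}-e(x)}\,\tilde k(x,\cdot).$$
Then (a) holds and $k_m\le\tilde k$. By (5),
$$r_m^P(x,\cdot)=(\tilde k-k_m)(x,\cdot)+\int w(y)\big[\theta(y)\Delta_y^++(1-\theta(y))\Delta_y^-\big]\,dy,\tag{11}$$
which proves (b).

The bracket in (11) has mass $\|\Delta_y\|$ whatever the value of $\theta(y)$. We can therefore sample (11) as follows. With probability $1-e(x)/f_m$, draw from the normalized first term. Otherwise draw $y$ with density $w(y)\|\Delta_y\|/e(x)$ and call $p_{s+1}(x,y)$. Then draw from the normalized $\Delta_y^+$ with probability $\theta(y)$, and from the normalized $\Delta_y^-$ otherwise. This proves (c).

**Step 4: the algorithm.** Apply (9) with $m=\min(t,L)$ and integrate against $\mu_{t-m}$. This gives
$$\mu_t=\mathbf 1_{\{t<L\}}\,\mu_0k_t+\sum_{j=1}^{\min(t,L)}\mu_{t-j}\,r_j^P.\tag{12}$$
The masses of the terms are $S_t$ and $f_j$, which are known. Using the kernels for target time $t$, define:

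> **Sample$(t)$.** Draw $M\sim f$. If $M>t$, return a draw from $\mu_0k_t/S_t$. Otherwise set $x=$ Sample$(t-M)$ and return a draw from $r_M^P(x,\cdot)/f_M$.

By (12) and induction on $t$, the output has law $\mu_t$.

Sample$(T)$ makes at most $N=\max\{n:M_1+\dots+M_n\le T\}$ calls, where the $M_i$ are i.i.d. with law $f$. Let $\pi=\Pr(M\le T)$.

If $L=T+1$, then $\Pr(N\ge n)\le\pi^n$, and $\pi\le6\Gamma_T\le1/2$ by (8). Hence $\mathbb EN\le12\Gamma_T$.

If $L\le T$, then $M\le L$ and $\mathbb EM\ge L/2$. Wald's identity gives $(\mathbb EN+1)L/2\le T+L$, so $\mathbb EN\le3T/L$. $\square$

The kernels $k_m$ are computed once and serve every admissible model. If each state space has at most $n$ points, computing them takes $O(TLn^3)$ arithmetic operations. If $Q$ and $h$ are also time-homogeneous, it takes $O(Ln^3)$.

The next theorem shows that the quantity in (3) also gives a lower bound, separately for each auxiliary model.

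**Theorem 4.2.** *Let $Q$ be any auxiliary model on countable state spaces, and let $h=\epsilon q$. Every algorithm that samples $X_T$ exactly for all admissible $P$ makes, when $P=Q$, at least*
$$\sum_{s=0}^{T-1}\mathbb E\sum_yh_{s+1}(Y_s,y)\,\|Q_{s+1,T}(y,\cdot)-Q_{s,T}(Y_s,\cdot)\|$$
*row calls on average.*

For a random walk on any countable group, this sum equals $\Gamma_T$ for the smallest profile. When $\Gamma_T\le1/12$, Theorem 4.1 is then within a factor of 12 of the best sampler for that particular walk.

## 5 Concentration Inequalities

Let $\pi=\Pr(M\le T)$ as above, so that $\pi\le\min\{1,\Lambda,12\Gamma_T\}$. If $\pi=0$, the law of $X$ is known. Otherwise (12) gives
$$F_X=(1-\pi)F_0+\pi F_1,$$
where $(1-\pi)F_0$ is known. To sample from $F_1$, run Sample$(T)$ with its first gap conditioned to be at most $T$, and apply $\varphi$. This costs at most $1/(1-\pi)\le2$ calls on average if $L=T+1$, and at most $3\Lambda$ otherwise.

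Let $\hat F_1$ be the empirical CDF of $n$ such samples. Let $\hat Y$ have CDF $(1-\pi)F_0+\pi\hat F_1$.

**Theorem 5.1.** *The law of $\hat Y$ is obtained with at most $3n\max\{1,\Lambda\}$ calls on average. For every admissible $P$:*

1. *With probability at least $1-\delta$, the bounds of Theorem 2.1 hold for all $\alpha$ simultaneously, with $\hat Y$ in place of $Y$ and*
$$\epsilon'=\min\{1,12\Gamma_T\}\sqrt{\frac{\ln(2/\delta)}{2n}}.$$
2. *For every $\alpha\in(0,1]$,*
$$\mathbb E\big(\mathrm{CVaR}_\alpha(\hat Y)-\mathrm{CVaR}_\alpha(X)\big)^2\le\frac{\pi\min\{\pi,\alpha\}}{\alpha^2n}.$$

*Proof.* Since $F_{\hat Y}-F_X=\pi(\hat F_1-F_1)$, the first claim follows from Theorems 2.1 and 2.2.

For the second, fix $z$ and write $H=1-F_X(z)$ and $\hat H=1-F_{\hat Y}(z)$. Then $\mathbb E\hat H=H$ and
$$\operatorname{Var}\hat H\le\frac{\pi^2(1-F_1(z))}n\le\frac{\pi\min\{\pi,H\}}n.$$
Moreover,
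$$|\min\{\hat H,\alpha\}-\min\{H,\alpha\}|\le\min\{1,\alpha/H\}\,|\hat H-H|.$$
This is clear for $H\le\alpha$. For $H>\alpha$ it follows from $\alpha-\hat H\le(\alpha/H)(H-\hat H)$. The left side therefore has second moment at most $\pi\min\{\pi,\alpha\}/n$. Now apply (1) and Minkowski's inequality. $\square$

With auxiliary samples alone, the corresponding discrepancy is $\Gamma_T+\sqrt{\ln(2/\delta)/(2n)}$. Theorem 5.1 replaces this sum by a product, so the bounds converge even when $\Gamma_T\ge\alpha$.

## 6 Limits of Computationally Efficient Sampling

Call an algorithm *accurate* if, for every admissible $P$, its output is within $\eta$ of $\mathrm{CVaR}_\alpha(X)$ with probability at least $1-\delta$. For a given $(\mu_0,Q,h,\varphi)$, take the least worst-case expected number of calls among accurate algorithms. Let $N^*$ be the supremum of this number over all problems with profile $\gamma$.

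**Theorem 6.1.** *Let $\gamma$ be nonincreasing, with $0<\gamma_1\le1/2$. Assume either that $\Gamma_T\le1/12$, or that $m^\beta\gamma_m$ is nondecreasing for some $\beta\in[0,1)$. Then, for $\alpha\in(0,1]$, $\delta\le1/8$ and $\eta\le\min\{1,\Lambda/\alpha\}/480$,*
$$N^*\asymp\min\Big\{\frac\Lambda\alpha,\frac{\Lambda^2}{\alpha^2}\Big\}\frac{\ln(1/\delta)}{\eta^2}.$$
*The upper bound holds for every profile, with a universal constant. The lower bound holds even for row calls. Its constant is universal in the first case and depends only on $\beta$ in the second.*

No calls are needed when $\eta\ge\min\{1,\Gamma_T/\alpha\}$. Up to a constant factor in $\eta$, the theorem therefore covers every accuracy at which calls are needed.

The saving depends on knowing where the discrepancy may lie, which is the information carried by $h$. Knowing only its size is not enough.

**Theorem 6.2.** *Replace (2) by the condition $\|P_t(x,\cdot)-Q_t(x,\cdot)\|\le\epsilon$ for all $t,x$. Suppose $T\ge2$, $\epsilon\le1/2$, $\epsilon T\ge9\ln T$, $\eta\le1/24$ and $\delta\le1/8$. There is a finite auxiliary model for which every accurate algorithm needs*
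$$\Omega\!\left(\frac{T\ln(1/\delta)}{\alpha\eta^2}\right)$$
*row calls on average in the worst case. The same holds for real-valued states whose transition CDFs differ by at most $\epsilon$.*

Plain Monte Carlo attains this order. With an envelope of mass $\epsilon$, on the other hand, $\Lambda\le12\epsilon T$. At $\epsilon T=9\ln T$, the dependence on the horizon is thus linear without an envelope and logarithmic with one.

## 7 Examples

### Cumulative cost

Let the state be $(z,R)$. In both models, each step moves $z$ and adds a cost in $\{0,\dots,B\}$ to $R$, and $h$ vanishes on all other transitions. The auxiliary law of the next $z$ and the cost does not depend on $R$. The true law may depend on $(t,z,R)$ arbitrarily within the envelope.

Say that the auxiliary model *regenerates* with parameters $(b,\lambda)$ if the law of every block of $b$ consecutive steps has a mixture component of weight $\lambda$ in which:

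- the law of the final $z$ does not depend on the initial $z$;
- the cost of the block is a random integer plus a fair bit, where the bit is independent of that integer and of the final $z$.

This holds for some $(b,\lambda)$ whenever $z$ is a finite irreducible aperiodic chain with two closed paths of equal length, through a common state, whose costs differ by one. To see this, follow a path of fixed length to that state and then one of the two closed paths.

**Corollary 7.1.** *Suppose the auxiliary model regenerates, and put $\kappa=3\epsilon B(b/\lambda)^{3/2}$. The true cumulative cost can be sampled exactly with $O(\kappa\sqrt T+\kappa^2T)$ calls on average. The order $\epsilon\sqrt T+\epsilon^2T$ is necessary already when the auxiliary costs are independent fair bits and $h=\epsilon q$.*

Independent runs give i.i.d. samples of the true return, so every estimator designed for such samples keeps its guarantees.

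### Gaussian auxiliary noise

The experiment of Pariente and Indelman (2025) replaces a truncated Gaussian mixture by a single truncated Gaussian. In the following sequential analogue, the true noise may be any state-dependent law within the envelope.

**Corollary 7.2.** *On $\mathbb R^d$, let $Q_t(x,\cdot)=\mathcal N(a_t(x),I)$, where each $a_t$ is 1-Lipschitz. Suppose that for all $t,x$,*
$$\int h_t(x,y)\big(\sqrt d+|y-a_t(x)|\big)\,dy\le\kappa\le\tfrac12.$$
*Then $X_T$ can be sampled exactly with $O(\kappa\sqrt T+\kappa^2T)$ calls on average, with a universal constant.*

## 8 Conclusions

A pointwise density bound lets any auxiliary Markov model produce exact samples of the true terminal state. The number of expensive evaluations is governed by how long the auxiliary model remembers a discrepancy, and the resulting CVaR estimator is minimax optimal under the conditions of Theorem 6.1.

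The results concern the evaluation of a fixed policy, and they require access to true densities. They bound the number of calls, and the auxiliary computation can be substantial on large state spaces. Optimality remains open for profiles outside Theorem 6.1, such as $\gamma_m=\epsilon/m$ over very long horizons.

# Supplemental Material

## A Proofs

Write $\mathrm{kl}(u,v)$ for the relative entropy between Bernoulli laws. We use the standard bound $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$.

### Proof of Theorem 4.2

Fix $s$, a state $x$ at time $s$, and a terminal state $z$. Write $q=q_{s+1}(x,\cdot)$ and
$$D(y)=Q_{s+1,T}(y,z)-Q_{s,T}(x,z),\qquad A=\{y:D(y)<0\}.$$
Let $P'$ agree with $Q$ except in row $(s+1,x)$, where
$$p'(y)=q(y)\big[1+\epsilon(\mathbf 1_A(y)-q(A))\big].$$
This model is admissible. Since $\sum_yq(y)D(y)=0$, passing from $Q$ to $P'$ lowers the probability of $z$ by
$$\Pr(Y_s=x)\sum_y\epsilon q(y)D^-(y).\tag{13}$$

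Runs that never call this row are identical under the two models. By exactness, under $Q$ the probability of calling the row and outputting $z$ is therefore at least (13). Summing over $z$ turns $D^-(y)$ into the total variation distance in the statement. Summing over $s$ and $x$ completes the proof. $\square$

### A testing lemma

The next two lower bounds use finite models of the following form. The initial state is one of $n$ *sites*, chosen uniformly. Each site has a hidden *type* in $\{0,1\}$. The cost $X$ is binary, and given the site it equals $1$ with probability $\rho$ times the type.

**Lemma A.1.** *Let $0<\rho\le1$, $\delta\le1/8$ and $\eta\le\min\{1,\rho/\alpha\}/12$. For each $u$, let $\Pi_u$ be a distribution on admissible models of this form under which the types are i.i.d. Bernoulli$(u)$. Suppose row calls can be answered by disclosing hidden variables one at a time so that, given the past, each disclosure either has a law not depending on $u$ or is a type with law Bernoulli$(u)$.*

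*Then, for large enough $n$ and some $u_0$, every accurate algorithm causes at least*
$$\frac{\rho\min\{\rho,\alpha\}\ln(1/\delta)}{324\,\alpha^2\eta^2}$$
*types to be disclosed on average under $\Pi_{u_0}$.*

*Proof.* Take $u_0=\frac14\min\{1,\alpha/\rho\}$ and $u_1=u_0+3\alpha\eta/\rho$. Then $u_1\le2u_0\le1/2$, $\rho u_1/\alpha\le1/2$, and
$$\mathrm{kl}(u_0,u_1)\le\frac{72\,\alpha^2\eta^2}{\rho\min\{\rho,\alpha\}}.$$
If a fraction $\bar u$ of the sites have type 1, then $\mathrm{CVaR}_\alpha(X)=\min\{1,\rho\bar u/\alpha\}$. For large $n$, under $\Pi_{u_j}$ this is within $\eta/3$ of $\rho u_j/\alpha$ with probability at least $1-\delta$. These two values differ by $3\eta$. An accurate algorithm thus distinguishes $\Pi_{u_0}$ from $\Pi_{u_1}$ with both errors at most $2\delta$.

By data processing, the relative entropy between the laws of its transcripts is at least $\mathrm{kl}(1-2\delta,2\delta)\ge\frac29\ln(1/\delta)$. There are finitely many hidden variables. By the chain rule, the same relative entropy equals $\mathrm{kl}(u_0,u_1)$ times the expected number of types disclosed under $\Pi_{u_0}$. $\square$

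### Proof of Theorem 6.1

**Upper bound.** Use Theorem 5.1 with $n=\lceil4\pi\min\{\pi,\alpha\}/(\alpha^2\eta^2)\rceil$. The error exceeds $\eta$ with probability at most $1/4$, so the median of $O(\ln(1/\delta))$ independent estimates is accurate. Since $\pi\le\min\{1,\Lambda\}$ and $\eta\le\min\{1,\Lambda/\alpha\}$, each estimate costs $O\big(\Lambda\min\{\Lambda,\alpha\}/(\alpha^2\eta^2)\big)$ calls.

**Lower bound: the model.** Fix an integer $J\ge1$, to be chosen below. Site $i$ has hidden bits $\sigma_{i,1},\dots,\sigma_{i,J}$, and its type is their parity.

The state consists of the site and a list of live *records*, initially empty. A record has a birth time $t$, a lifetime $\ell$, and a label $(j,v)$ with $j\le J$ and $v\in\{0,1\}$. It is present at times $t,\dots,t+\ell-1$.

The auxiliary model only deletes expired records. The true model also creates one record at each step with probability $a=\gamma_1/3$. The lifetime is independent, takes values in $\{1,\dots,T\}$, and satisfies $\Pr(\ell\ge m)=\gamma_m/\gamma_1$.

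Let $(j,v)$ be the label of the youngest record in the preceding state, or $(0,0)$ if there is none. The new label is $(j+1,v\oplus\sigma_{i,j+1})$ if $j<J$, and $(J,v)$ otherwise. The cost is 1 exactly when the youngest record at time $T$ has label $(J,1)$.

**The envelope and profile.** Let $h$ put mass $a$ on the successor with no new record. For each of the two possible values of the new bit, let it put mass $a$ times the lifetime law on the corresponding successors. Then $h$ does not depend on $\sigma$, and (2) holds with total mass $3a\le1/2$.

Under $Q$, a new record leaves no trace after it expires. The left side of (3) is therefore $2a\Pr(\ell\ge m)\le\gamma_m$.

**The law of the cost.** Start from the youngest record at time $T$, pass to the record whose label it read, and continue backward. A record is born at time $t-m$ and is still present at time $t-1$ with probability $\gamma_m/3$. These events are independent for different birth times, and each backward step examines only birth times earlier than those already examined.

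Starting from time $T+1$, the backward gaps can therefore be represented as i.i.d. variables $M'_i\in\{1,\dots,T+1\}$ with
$$\Pr(M'>m)=\prod_{j\le m}(1-\gamma_j/3)\le e^{-\Gamma_m/3},\qquad 0\le m\le T.$$
The number of records in the chain is $N'=\max\{k:M'_1+\dots+M'_k\le T\}$. The cost is 1 exactly when $N'\ge J$ and the site has type 1. Thus $\rho=\Pr(N'\ge J)$.

**The choice of $J$.** For $J=1$,
$$\rho\ge1-e^{-\Gamma_T/3}\ge\min\{1,\Lambda\}/40.$$
We use this choice when $\Gamma_T\le1/12$.

Otherwise, monotonicity and regularity give $\gamma_k\ge\gamma_{mj}\ge j^{-\beta}\gamma_m$ whenever $(m-1)j<k\le mj\le T$. Summing over $k\le jL$ gives
$$\Gamma_{jL}\ge j^{1-\beta}\Gamma_L\ge j^{1-\beta}/12\qquad(jL\le T).$$
Hence $\mathbb EM'\le A_\beta L$, where $A_\beta=\sum_{j\ge0}e^{-j^{1-\beta}/36}<\infty$.

If $\Lambda<2A_\beta$, keep $J=1$. If $\Lambda\ge2A_\beta$, take $J=\lfloor\Lambda/(2A_\beta)\rfloor$. Markov's inequality then gives $1-\rho\le JA_\beta L/T\le1/2$. In all cases,
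$$J\ge c\max\{1,\Lambda\},\qquad\rho\ge\min\{1,\Lambda\}/40,\tag{14}$$
where $c=1$ if $\Gamma_T\le1/12$ and $c=1/(4A_\beta)$ otherwise.

**Counting calls.** Given the types, draw the bits of each site independently and uniformly subject to their parity. A row depends on at most one hidden bit. A newly disclosed bit is uniform unless it is the last undisclosed bit of its site. In that case we disclose the type, which determines it.

By (14) and the assumption on $\eta$, Lemma A.1 applies. Each disclosed type requires $J$ row calls at its site. The expected number of row calls is therefore at least
$$\frac{J\rho\min\{\rho,\alpha\}\ln(1/\delta)}{324\,\alpha^2\eta^2}\ge c'\,\frac{\Lambda\min\{\Lambda,\alpha\}\ln(1/\delta)}{\alpha^2\eta^2}.\qquad\square$$

### Proof of Theorem 6.2

Let $K=\lceil1/\epsilon\rceil$ and $D=\lfloor T/2\rfloor$. The state records the site, a word over $K$ symbols, and a flag. During the first $D$ steps the auxiliary model appends uniform symbols, and afterward it stays fixed. The flag starts at 0, and the cost is its final value.

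In the true model, each word of length less than $D$ at each site has a hidden forbidden symbol. The next symbol is uniform among the other $K-1$. Call a word of length $D$ *clean* if it avoids all forbidden symbols. At each later step, the flag is permanently raised with probability $\epsilon$ if the word is clean and the site has type 1. Otherwise nothing changes.

Every row is within total variation $\epsilon$ of the auxiliary row, and $\rho=1-(1-\epsilon)^{T-D}\ge1/2$.

Draw the forbidden symbols independently and uniformly. A row call at a shorter word discloses its forbidden symbol. A row call at a word of length $D$ discloses whether it is clean and, if so, the type of the site. Lemma A.1 applies, so $\Omega(\ln(1/\delta)/(\alpha\eta^2))$ types must be disclosed on average.

Consider a call at a site whose type is undisclosed and which has received at most $D/2$ earlier calls. Every word of length $D$ at this site has at least $D/2$ proper prefixes with undisclosed forbidden symbols. Given only the disclosed symbols, it is clean with probability at most
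$$(1-1/K)^{D/2}\le e^{-\epsilon T/9}\le1/D,$$
where we used $1/K\ge2\epsilon/3$ and $D\ge T/3$.

The only other information about this site is that at most $D/2$ specified words are not clean. By a union bound, this event has conditional probability at least $1/2$. The present call therefore discloses a type with probability at most $2/D$.

If the algorithm makes $N$ row calls in total, at most $2N/D$ sites receive more than $D/2$ of them. So the expected number of disclosed types is at most $4\,\mathbb EN/D$, which proves the bound.

Finally, embed the finite state spaces in $\mathbb R$. Total variation bounds the CDF discrepancy, so the same models prove the last assertion. $\square$

### Proof of Corollary 7.1

**Upper bound.** We extract fair bits as in the Bernoulli-part method (McDonald 1979). Start two auxiliary chains from successors $y,y'$ of the same state. Their running totals differ by at most $B$.

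Run $n=\lfloor(m-1)/b\rfloor$ blocks, using common coins to select the regenerating component. Give both chains the same final $z$ at each regeneration, and use identical randomness once their $z$-coordinates agree. Let $N\sim\mathrm{Bin}(n,\lambda)$ count the regenerations. Let $G$ be the index of the first one, with the coin sequence extended indefinitely.

Condition on everything except the fair bits. If $N\ge1$, the final $z$-coordinates agree, and the totals are translates of $\mathrm{Bin}(N,1/2)$ whose offsets differ by at most $2bBG$. The total variation distance between this binomial law and its unit translate is its largest atom, which is at most $(N+1)^{-1/2}$. So the conditional distance is at most $2bBG/\sqrt{N+1}$. This bound is trivially valid when $N=0$.

We have $\mathbb EG^2\le2/\lambda^2$ and
$$\mathbb E\frac1{N+1}\le\frac1{\lambda(n+1)}\le\frac b{\lambda m}.$$
By Cauchy–Schwarz, the distance after these blocks is at most $3B(b/\lambda)^{3/2}/\sqrt m$. The remaining steps cannot increase it. Averaging over $y'\sim Q_{s+1}(x,\cdot)$ and integrating against $h$ shows that $\gamma_m=\kappa/\sqrt m$ is a profile.

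Then $\Gamma_n\le2\kappa\sqrt n$, so $\Lambda\le\max\{24\kappa\sqrt T,\,576\kappa^2T\}$. Theorem 4.1 gives the upper bound.

**Lower bound.** For fair bits, the term with $s=T-m$ in Theorem 4.2 is $\epsilon/2$ times the largest atom of $\mathrm{Bin}(m-1,1/2)$. Summing gives $\Omega(\epsilon\sqrt T)$, which suffices if $\epsilon\sqrt T<8$.

Otherwise put $u=4/(\epsilon\sqrt T)\le1/2$. Let the true costs be independent Bernoulli$((1+\epsilon\sigma_t)/2)$ variables, where the hidden signs $\sigma_t\in\{-1,1\}$ are i.i.d. with mean $u$ under one hypothesis and $-u$ under the other.

Averaged over the signs, the total has law $\mathrm{Bin}(T,(1\pm\epsilon u)/2)$. By Hoeffding's inequality, one exact sample distinguishes the hypotheses with error at most $e^{-8}$. Each row call discloses at most one sign and contributes relative entropy at most $6u^2$. The chain rule and data processing give $\Omega(u^{-2})=\Omega(\epsilon^2T)$ row calls. $\square$

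### Proof of Corollary 7.2

We use the gradual-shift argument of Feldman et al. (2018). Run auxiliary chains $U$ and $V$ for $n\ge1$ steps from $y$ and $y'$, with common noise. At step $j$, add to the noise of $V$ the vector
$$\frac{a(U_{j-1})-a(V_{j-1})}{n-j+1},$$
where $a$ is the map for that step. By induction, $|U_j-V_j|\le(1-j/n)|y-y'|$. So $U_n=V_n$, and each added vector has norm at most $|y-y'|/n$.

By the chain rule and data processing, the relative entropy between the $n$-step auxiliary laws from $y$ and $y'$ is at most $|y-y'|^2/(2n)$. By Pinsker's inequality, their total variation distance is at most $|y-y'|/(2\sqrt n)$.

Take $n=m-1$ and average over $y'\sim\mathcal N(a_{s+1}(x),I)$, using $\mathbb E|y-y'|\le|y-a_{s+1}(x)|+\sqrt d$. This proves (3) with $\gamma_m=\kappa/\sqrt m$ for $m\ge2$. The case $m=1$ follows from $\int h\le\kappa$. As in the previous proof, $\Lambda=O(\kappa\sqrt T+\kappa^2T)$, and Theorem 4.1 applies. $\square$
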